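\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\EEF}{\textsc{EEF--Allocation}}

\title{\textbf{High-Multiplicity Fair Allocation with Binary-Encoded
Utilities: The Role of Near-Ties}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredereck et al.~[Proc.~ECAI~2023] showed that finding an envy-free
Pareto-efficient allocation for $n$ additive agents and $m$ item types is
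fixed-parameter tractable for the parameter $n+m$, provided that all utilities
are small relative to the input length~$|I|$. We replace this assumption by a
weaker one that concerns only near-ties along trading cycles. We measure these
by a number~$\Lambda(I)$ and give an algorithm running in
$f(n+m)\cdot(\log\Lambda(I))^{h(n+m)}\cdot\poly(|I|)$ time. This is
fixed-parameter time whenever $\log\Lambda(I)\le|I|^{o(1)}$. It allows
utilities of any size for one agent if those of the others are small. It allows
utilities of any size for all agents if no cycle is nearly tied, or if only one
type has a large multiplicity. For independent uniformly random utilities of
any bit length, it gives expected fixed-parameter time. We also show that the
bound $|I|^{o(1)}$ cannot be raised to $|I|^{\varepsilon}$ for any fixed
$\varepsilon>0$, unless $\mathsf{FPT}=\mathsf{W[1]}$. In particular, with
unrestricted binary input the problem is $\mathsf{W[1]}$-hard for $n+m$,
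already for three agents.\bigskip

\noindent\textbf{Keywords:} fair division; envy-freeness; Pareto-efficiency;
parameterized complexity; parametric integer programming; smoothed analysis
\end{abstract}

\section{Introduction}

Many division problems involve few participants and few kinds of goods, but
many copies of each kind. A group of partners splitting a portfolio of shares
is an example. The input then lists, for each of $m$ item types, the number of
copies and the value that each of $n$ agents attaches to one copy. It is
natural to write all of these numbers in binary.

We look for an allocation with two properties. It should be \emph{envy-free},
so that nobody would rather have somebody else's bundle. It should also be
\emph{Pareto-efficient}, so that no reallocation helps one agent without
hurting another. Deciding whether such an allocation exists is the \EEF{}
problem~\cite{BL08}. It is $\Sigma_2^p$-complete for additive
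utilities~\cite{KBKZ09}.

Bliem et al.~\cite{BBN16} asked, in an equivalent formulation, whether \EEF{}
is fixed-parameter tractable for the parameter $n+m$. Bredereck et
al.~\cite{BKKN19} proved this for unary input. The same authors later allowed
binary multiplicities~\cite[Theorem~1]{BKKN23}, under the assumption that the
largest utility satisfies $u_{\max}=2^{o(\log|I|)}$. Their proof gives more
than this statement, namely the running time
\begin{equation}\label{eq:old}
  f(n+m)\cdot(\log u_{\max})^{h(n+m)}\cdot\poly(|I|).
\end{equation}
We take~\eqref{eq:old} as our baseline. It is fixed-parameter time when the
utilities occupy only $|I|^{o(1)}$ bits each. When a single utility occupies a
constant fraction of the input, it is a polynomial whose degree grows
with~$n+m$.

\paragraph{Our Contribution}
We show that $u_{\max}$ in~\eqref{eq:old} can be replaced by the \emph{tie
number}~$\Lambda(I)$ (Theorem~\ref{thm:main}). This number is large only if
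there is a cycle of agents and item types for which three things happen
together: all its types have many copies, the agents' exchange rates multiply
to almost exactly one, and every small trade along the cycle hurts somebody.
We always have $\log\Lambda(I)\le n\log u_{\max}$, so our bound
implies~\eqref{eq:old}. On the other hand, $\Lambda(I)$ can be constant while
all utilities and multiplicities are arbitrarily long.

Call a number \emph{short} if it has $|I|^{o(1)}$ bits. We obtain
fixed-parameter tractability for $n+m$ in each of the following cases
(Corollary~\ref{cor:fpt}). Numbers that are not mentioned are unrestricted.
\begin{itemize}
\item All agents but one have short utilities for all types whose multiplicity
  is not short.
\item All types but one have short multiplicities.
\item Around every trading cycle, the product of the exchange rates differs
  from one by at least $2^{-|I|^{o(1)}}$.
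\end{itemize}
We also prove a smoothed bound (Corollary~\ref{cor:smoothed}). In particular,
if the utilities are drawn independently and uniformly from $\{1,\dots,U\}$,
then the expected running time is fixed-parameter time for every~$U$ and all
multiplicities.

Our second result is that some assumption is needed. \EEF{} is
$\mathsf{W[1]}$-hard for the parameter~$m$, even for three agents of whom one
has only utilities $0$ and~$1$, and even if $u_{\max}$ and $\Lambda(I)$ are at
most $2^{|I|^\varepsilon}$ for a fixed $\varepsilon>0$
(Theorem~\ref{thm:hard}). Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, this answers
the question about the parameter $n+m$ in the negative for unrestricted binary
input. Under the same assumption, $|I|^{o(1)}$ cannot be replaced by
$|I|^\varepsilon$ in the first case above, and ``all agents but one'' cannot be
replaced by ``all agents but two.''

\subsection{Related Work}

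\paragraph{Envy-Free and Efficient Allocations.}
Bouveret and Lang~\cite{BL08} began the complexity analysis of \EEF. Recently,
Bu and Tao~\cite{BT26} showed that the $\Sigma_2^p$-completeness proved by de
Keijzer et al.~\cite{KBKZ09} persists for a constant number of additive agents.
As in those works, our reduction lets Pareto-efficiency express a universal
quantifier. Their results concern an unbounded number of types and do not decide
fixed-parameter tractability for $n+m$.

Products of exchange rates around cycles are a standard tool for divisible
items. Bogomolnaia et al.~\cite{BMSY16} use the condition that no such product
equals one. Sandomirskiy and Segal-Halevi~\cite{SS22} show, for a fixed number
of agents, that a related notion of degeneracy governs the complexity of finding
fair and \emph{fractionally} Pareto-efficient allocations. One of our conditions
is a quantitative form of non-degeneracy. We apply it to ordinary
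Pareto-efficiency, where only integral reallocations count. Our random model is
a discrete version of the bounded-density model of Beier and
V\"ocking~\cite{BV06}.

\paragraph{Parametric Integer Programs.}
Kannan~\cite{Kan90,Kan92} and Eisenbrand and Shmonin~\cite{ES08} decide
$\forall\exists$ sentences about integer programs in polynomial time when the
dimension is fixed. Parameterized analyses of this algorithm appear
in~\cite{CGKW19,BKKN23}. From~\cite{BKKN23} we also take the idea of finding
the allocation as a counterexample to such a sentence. Bach et
al.~\cite{BERW25} give a different algorithm with running time
$(M\Delta)^{O(M^2)}$ for $M$ constraints with coefficients bounded by~$\Delta$,
counting certain integer programs at unit cost. In all of these bounds, the
magnitude or the length of the coefficients is raised to a power that depends
on the dimension. We avoid this by a change of variables followed by the
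rounding of Frank and Tardos~\cite{FT87}. Applying that rounding directly to
the utilities is a standard step, and it suffices when \emph{all}
multiplicities are short.

Our reduction stores a set of numbers as residues of the convergents of a
continued fraction. This idea is due to Nguyen and Pak~\cite{NP17}, who used it
to prove hardness of short Presburger sentences with three quantifier blocks.

\subsection{Organization}
Section~\ref{sec:prelim} contains the definitions and the results that we cite.
Section~\ref{sec:prep} develops two tools for integer programs, and
Section~\ref{sec:main} uses them to prove the main theorem.
Section~\ref{sec:hard} proves the hardness result.
Section~\ref{sec:general} treats other fairness notions, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Inequalities and
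rounding apply to vectors coordinatewise. A \emph{polytope} is a bounded,
possibly empty, polyhedron. The \emph{width} of a nonempty polytope in
coordinate~$j$ is the difference between the maximum and the minimum of~$x_j$
on it. For a square matrix~$B$, let $\per|B|$ be the permanent of the matrix of
absolute values of its entries. Thus $|\det B|\le\per|B|$. The empty matrix has
determinant and permanent~$1$.

\subsection{Allocations and Trading Cycles}

An instance~$I$ consists of a set~$\agents$ of $n$ agents, item types $i\in[m]$
with positive integer multiplicities~$\mu_i$, and utilities $u_a(i)\in\Z$. All
numbers are encoded in binary. We let $u_{\max}$ be the maximum of $2$ and all
$|u_a(i)|$. An \emph{allocation} is a nonnegative integer vector $x=(x_{a,i})$
with $\sum_a x_{a,i}\le\mu_i$ for all~$i$. Agent~$a$ values the bundle $x_{a'}$
of agent~$a'$ at $u_a(x_{a'})=\sum_i u_a(i)x_{a',i}$.

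\begin{definition}
An allocation~$z$ is \emph{envy-free} if $u_a(z_a)\ge u_a(z_{a'})$ for all
$a,a'\in\agents$. An allocation~$x$ \emph{dominates}~$z$ if
$u_a(x_a)\ge u_a(z_a)$ for all~$a$, with at least one strict inequality. An
allocation that no allocation dominates is \emph{Pareto-efficient}.
\end{definition}

\begin{center}
\begin{tabular}{lp{0.72\textwidth}}
\multicolumn{2}{l}{\EEF}\\
\emph{Input:} & Agents, item types, multiplicities, and utilities as above.\\
\emph{Question:} & Is some allocation both envy-free and Pareto-efficient?
\end{tabular}
\end{center}

A \emph{trading cycle} consists of $r\ge2$ distinct agents $a_1,\dots,a_r$ and
distinct types $i_1,\dots,i_r$ such that, with indices modulo~$r$, both products
\[
  \pi=\prod_{t=1}^r u_{a_t}(i_t),\qquad \pi'=\prod_{t=1}^r u_{a_t}(i_{t+1})
\]
are nonzero. Its \emph{coordinates} are the $2r$ pairs $(a_t,i_t)$ and
$(a_t,i_{t+1})$. A \emph{trade} along the cycle is a nonzero vector $g\in\Z^r$.
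In this trade, agent~$a_t$ gains $g_t$ copies of~$i_t$ and loses $g_{t+1}$
copies of~$i_{t+1}$; negative amounts reverse the direction. The trade is
\emph{harmless} if $u_{a_t}(i_t)g_t\ge u_{a_t}(i_{t+1})g_{t+1}$ for all~$t$.

\begin{definition}\label{def:tie}
A trading cycle is \emph{$\Lambda$-resolved} if at least one of the following
holds.
\begin{itemize}
\item[(R1)] One of its types has multiplicity at most~$\Lambda$.
\item[(R2)] It has a harmless trade $g$ with $\|g\|_\infty\le\Lambda$.
\item[(R3)] $\Lambda\,|\pi-\pi'|\ge|\pi|+|\pi'|$.
\end{itemize}
The \emph{tie number} $\Lambda(I)$ is the least integer $\Lambda\ge2$ such that
every trading cycle of~$I$ is $\Lambda$-resolved.
\end{definition}

The tie number exists because of~(R1). Different cycles may be resolved for
different reasons.

\subsection{Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} for a parameter~$k$ if it can be
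solved in $f(k)\poly(|I|)$ time. Throughout, $f$ and $h$ denote computable
functions that may change between occurrences, and $\poly$ denotes a polynomial
of absolutely bounded degree. A $\mathsf{W[1]}$-hard problem is not
fixed-parameter tractable unless $\mathsf{FPT}=\mathsf{W[1]}$. We use that
\textsc{Clique} is $\mathsf{W[1]}$-hard for the size of the clique~\cite{DF95}.

A bound $\lambda\le|I|^{o(1)}$ on a class of instances means
$\lambda\le|I|^{1/g(|I|)}$ for a fixed computable, nondecreasing, unbounded
function $g\ge1$. It implies
\begin{equation}\label{eq:absorb}
  \lambda^{h(k)}\le f(k)\cdot|I|.
\end{equation}
Indeed, either $g(|I|)\ge h(k)$, or $|I|$ is bounded by a computable function
of~$k$.

\subsection{Parametric Integer Programming}

By Lenstra's theorem~\cite{Len83}, an integer linear program with $p$ variables
and encoding length~$L$ can be solved in $f(p)\poly(L)$ time. We need two
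further results.

\begin{proposition}[{\cite[Theorems~4.1 and~4.2]{ES08}, with the running time
from \cite[Proposition~2]{BKKN23}}]\label{prop:ES}
Given $A\in\Z^{M\times N}$, a rational polyhedron $Q\subseteq\R^p$, and an
affine map $b\colon\R^p\to\R^M$ with integer coefficients, one can find
$z\in Q\cap\Z^p$ such that $Ax\le b(z)$ has no integer solution, or report that
there is no such~$z$, in $f(M,N,p)\cdot\phi^{h(N)}\cdot\poly(L)$ time. Here
$\phi$ is the largest encoding length of a column of~$A$, and $L$ is the input
length.
\end{proposition}

The cited algorithm is applied here to the polyhedron $\{(b(z),z):z\in Q\}$.
It returns the right-hand side $b(z)$, from which Lenstra's algorithm recovers
a suitable~$z$. Note that large numbers in $Q$ and~$b$ affect only the factor
$\poly(L)$.

\begin{proposition}[Frank and Tardos~\cite{FT87}]\label{prop:FT}
Given $c\in\mathbb{Q}^N$ and a positive integer~$D$, one can compute in
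polynomial time a vector $\tilde c\in\Z^N$ with
$\|\tilde c\|_\infty\le2^{4N^3}D^{N(N+2)}$ such that
$\sign(c\cdot g)=\sign(\tilde c\cdot g)$ for all $g\in\Z^N$ with
$\|g\|_1\le D-1$.
\end{proposition}

\section{Preparation for the Main Result}\label{sec:prep}

We first prove a variant of Proposition~\ref{prop:ES} in which a geometric
quantity takes the place of~$\phi$. Then we prove a lemma that will help to
bound this quantity.

A \emph{slice} of a polytope $P\subseteq\R^N$ is obtained by fixing a proper,
possibly empty, subset of the coordinates to integer values. The other
coordinates are \emph{free}.

\begin{definition}
A polytope is \emph{$K$-anchored} if every slice that contains an integer point
has an integer point~$x$, a vertex~$v$, and a free coordinate~$j$ with
$|x_j-v_j|\le K$.
\end{definition}

\begin{proposition}\label{prop:anchored}
Suppose we are given $A\in\Z^{M\times N}$, a rational polyhedron
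$Q\subseteq\R^p$, affine maps $b^1,\dots,b^r\colon\R^p\to\R^M$ with integer
coefficients, and an integer $K\ge2$. Assume that
$P_s(z)=\{x:Ax\le b^s(z)\}$ is a $K$-anchored polytope for all $s\in[r]$ and
$z\in Q\cap\Z^p$. Then one can find $z\in Q\cap\Z^p$ such that none of
$P_1(z),\dots,P_r(z)$ contains an integer point, or report that there is no
such~$z$, in
\[
  f(k)\cdot(\log K)^{h(k)}\cdot\poly(L)
\]
time, where $k=M+N+p+r$ and $L$ is the input length.
\end{proposition}

\begin{proof}
In this proof, ``few'' means bounded by a computable function of~$k$. Let
$Y=\{y\in\Z^N:\|y\|_\infty\le2^NK\}$. The plan is to move all large numbers out
of the matrix and into the polyhedron over which~$z$ ranges.

\medskip\noindent\emph{Step 1: Restricting the variables to~$Y$.}
This step adapts the rounding of vertices in Kannan's partitioning
theorem~\cite{Kan92}. We compute a list of few pairs $(T,R)$, with
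$T\in\Z^{N\times N}$ and $R\in\mathbb{Q}^{N\times M}$, that has the following
property. If $P=\{x:Ax\le b\}$ is a $K$-anchored polytope with an integer
point, then
\begin{equation}\label{eq:template}
  T(\lfloor Rb\rfloor+y)\in P
  \quad\text{for some pair $(T,R)$ in the list and some $y\in Y$.}
\end{equation}

Apply the definition to $P$ itself, and fix the resulting coordinate to its
value at the resulting integer point. The new slice contains an integer point,
so we can repeat this. After $N$ rounds we have an integer point $x\in P$.
Number the coordinates in the order in which they were fixed. For each~$t$, the
value $x_t$ is within $K$ of the $t$-th coordinate of a vertex~$v^t$ of the
slice given by $x_1,\dots,x_{t-1}$. This vertex is determined by a set $B_t$ of
$N-t+1$ tight rows that form a nonsingular matrix on the columns $t,\dots,N$.
Hence $v^t_t$ is a linear function of $b$ and $x_1,\dots,x_{t-1}$. It follows
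that
\[
  \|Ex-Fb\|_\infty\le K
\]
for rational matrices $E$ and $F$, where $E$ is lower triangular with ones on
the diagonal. These matrices depend only on $A$, the order of the coordinates,
and $B_1,\dots,B_N$. There are at most $N!\,2^{MN}$ choices, and we enumerate
them.

For each column~$s$ of~$E$, and for $t=s+1,\dots,N$ in this order, subtract an
integer multiple of column~$t$ so that the entry in position $(t,s)$ lies in
$[0,1)$. This gives a unimodular integer matrix~$T$ such that $G=ET$ is lower
triangular, has ones on the diagonal, and has all other entries in $[0,1)$.
Forward substitution shows $\|G^{-1}e\|_\infty\le2^{N-1}\|e\|_\infty$ for every
vector~$e$. With $R=G^{-1}F$ we get
\[
  \|T^{-1}x-Rb\|_\infty=\|G^{-1}(Ex-Fb)\|_\infty\le2^{N-1}K.
\]
So $y=T^{-1}x-\lfloor Rb\rfloor$ lies in~$Y$. Permuting the rows of~$T$ back to
the original order of the coordinates proves~\eqref{eq:template}. The list is
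computed by few arithmetic and rounding operations, so its numbers have length
at most $f(k)L$.

For each $s\in[r]$ and each pair $(T,R)$, introduce integer variables
$w=\lfloor Rb^s(z)\rfloor$. If $\Delta$ is a positive common denominator
of~$R$, they are defined by the linear constraints
$\Delta w\le\Delta Rb^s(z)\le\Delta w+(\Delta-1)\mathbf{1}$. Add these variables
and constraints to~$Q$, and call the extended variable vector~$\hat z$.
By~\eqref{eq:template}, and because $T(w+y)$ is always integral, $z$ is as
required if and only if none of the few systems
\begin{equation}\label{eq:systems}
  ATy\le b^s(z)-ATw
\end{equation}
has a solution $y\in Y$.

\medskip\noindent\emph{Step 2: Shortening the coefficients.}
Each row of these systems has the form $c\cdot y\le\beta(\hat z)$, where
$\beta$ is affine with integer coefficients. Proposition~\ref{prop:FT} with
$D=2^{N+1}NK+1$ gives a vector $\tilde c$, with entries of length at most
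$f(k)\log K$, such that
\[
  c\cdot y<c\cdot y'\iff\tilde c\cdot y<\tilde c\cdot y'
  \qquad\text{for all }y,y'\in Y.
\]
We cannot round $\beta(\hat z)$ along with~$c$, since it is not a constant.
Instead, we represent it by a point of~$Y$.

Enumerate all subsets $J$ of the set of rows of all the
systems~\eqref{eq:systems}. Delete the rows outside~$J$. For each row in~$J$,
add to~$Q$ a new vector of integer variables~$y^*$ with the constraints
\[
  y^*\in Y,\qquad c\cdot y^*\ge\beta(\hat z)+1,
\]
and replace the row by $\tilde c\cdot y\le\tilde c\cdot y^*-1$.

For every choice of $J$ and of the vectors~$y^*$, a solution $y\in Y$ of an old
system also solves the corresponding new system. Indeed,
$c\cdot y\le\beta(\hat z)<c\cdot y^*$ implies
$\tilde c\cdot y<\tilde c\cdot y^*$. Conversely, given $\hat z$, let $J$
consist of the rows that some point of~$Y$ violates. For each such row let
$y^*$ be a violating point with the least value of $c\cdot y^*$. Then the old
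and the new systems have the same solutions in~$Y$. Hence all old systems are
unsolvable if and only if, for some choice of $J$ and the~$y^*$, all new
systems are unsolvable.

\medskip\noindent\emph{Step 3: Merging the systems.}
Fix~$J$. Let $W$ be $2^NK$ times the largest of the norms $\|\tilde c\|_1$, so
that $|\tilde c\cdot y|\le W$ on~$Y$. Form one system in $y\in Y$ and in
variables $e_\sigma\in\{0,1\}$, one for each new system~$\sigma$. It consists
of $\sum_\sigma e_\sigma\ge1$ and, for every row of every~$\sigma$,
\[
  \tilde c\cdot y+(2W+1)e_\sigma\le\tilde c\cdot y^*+2W.
\]
For $e_\sigma=1$ this is the row itself, and for $e_\sigma=0$ it always holds.
So the merged system has an integer solution if and only if one of the new
systems has a solution in~$Y$. Its matrix has few rows and columns, and entries
of length at most $f(k)\log K$. The extended polyhedron has few variables and
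encoding length at most $f(k)\poly(L)$. One call to
Proposition~\ref{prop:ES} for each~$J$ completes the algorithm.
\end{proof}

A polytope can be very wide in every coordinate and still have no integer
point. The next lemma shows that this requires cancellation in some
subdeterminant of its matrix. The sizes of the entries play no role.

\begin{lemma}\label{lem:wide}
Let $A\in\R^{M\times N}$ and $\kappa\ge1$ satisfy $\per|B|\le\kappa|\det B|$
for every square submatrix $B$ of~$A$. If a nonempty polytope
$P=\{x:Ax\le b\}$ has width at least $MN^2\kappa$ in every coordinate, then it
contains an integer point.
\end{lemma}

\begin{proof}
Let $\omega_j$ be the width in coordinate~$j$, and let
$\sigma_r=\max_{x\in P}(b_r-A_rx)$ be the largest slack of row~$r$. We claim
that
\begin{equation}\label{eq:slack}
  |A_{rj}|\,\omega_j\le N\kappa\,\sigma_r\qquad\text{for all $r$ and $j$.}
\end{equation}
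Given the claim, choose for each row a point of~$P$ that attains its largest
slack, and let $\bar x$ be the average of these $M$ points. The slack of
row~$r$ at $\bar x$ is at least
$\sigma_r/M\ge N\max_j|A_{rj}|\ge\sum_j|A_{rj}|$. Therefore
$\lfloor\bar x\rfloor\in P$.

To prove~\eqref{eq:slack}, assume $A_{rj}\ne0$. A basic optimal solution of the
dual of $\max\{-A_rx:Ax\le b\}$ gives a set $S$ of linearly independent rows
and numbers $\lambda_s>0$ with
\[
  A_r+\sum_{s\in S}\lambda_sA_s=0,\qquad
  b_r+\sum_{s\in S}\lambda_sb_s=\sigma_r.
\]
We have $1\le|S|\le N$, and $r\notin S$ by linear independence. Put
$S^+=S\cup\{r\}$ and $\lambda_r=1$, and let $C$ be the matrix with rows
$C_s=\lambda_sA_s$ for $s\in S^+$. Scaling rows preserves the hypothesis, so it
holds for~$C$. For $x\in P$, the nonnegative numbers $\lambda_s(b_s-A_sx)$,
$s\in S^+$, sum to~$\sigma_r$. Hence
\begin{equation}\label{eq:diff}
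  |C_s(x-x')|\le\sigma_r\qquad\text{for all $x,x'\in P$ and $s\in S^+$.}
\end{equation}

Choose a set $J$ of $|S|$ columns with $\delta=|\det C_{S,J}|>0$. The rows
of~$C$ sum to zero, so $|\det C_{S^+\setminus s,J}|=\delta$ for every
$s\in S^+$. Suppose $C_{sj'}\ne0$ for some $s\in S^+$ and $j'\notin J$. Then the
square submatrix $B$ of~$C$ on rows $S^+$ and columns $J\cup\{j'\}$ has
$\per|B|\ge|C_{sj'}|\,\delta>0$ and $\det B=0$, against the hypothesis. So $C$
vanishes outside~$J$, and in particular $j\in J$.

Cramer's rule for $C_{S,J}$ and~\eqref{eq:diff} now give
\[
  \omega_j\le\frac{\sigma_r}{\delta}\sum_{s\in S}
  |\det C_{S\setminus s,\,J\setminus j}|.
\]
Expanding a permanent along row~$r$ shows, for each $s\in S$, that
\[
  |A_{rj}|\cdot|\det C_{S\setminus s,\,J\setminus j}|
  \le\per|C_{S^+\setminus s,\,J}|\le\kappa\delta.
\]
These two bounds yield~\eqref{eq:slack}.
\end{proof}

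\section{Finding EEF--Allocations with Large Utilities}\label{sec:main}

We can now state the main result. It holds for all instances, including those
with negative utilities.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance~$I$ of \EEF, finds
an envy-free Pareto-efficient allocation or reports that none exists, in
\[
  f(n+m)\cdot(\log\Lambda(I))^{h(n+m)}\cdot\poly(|I|)
\]
time, for some computable functions $f$ and~$h$.
\end{theorem}

Theorem~1 of~\cite{BKKN23} is contained in case~(a) of the following corollary.

\begin{corollary}\label{cor:fpt}
\EEF{} is fixed-parameter tractable for $n+m$ on instances with
$\log\Lambda(I)\le|I|^{o(1)}$. It is also fixed-parameter tractable for $n+m$
on instances for which there is an integer $U\ge2$ with $\log U\le|I|^{o(1)}$
such that one of the following holds.
\begin{itemize}
\item[(a)] All agents $a$, with at most one exception, have $|u_a(i)|\le U$ for
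  every type~$i$ with $\mu_i>U$.
\item[(b)] All types, with at most one exception, have multiplicity at
  most~$U$.
\item[(c)] Every trading cycle satisfies $|\pi-\pi'|\ge(|\pi|+|\pi'|)/U$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:smoothed}
Fix any $n$, $m$, multiplicities, integer $U\ge2$, and $\psi\ge1$. Let the
utilities be independent random variables in $\{0,\dots,U\}$, each of which
takes any given value with probability at most $\psi/U$. Then the algorithm of
Theorem~\ref{thm:main} has expected running time at most
$f(n+m)\cdot(\log2\psi)^{h(n+m)}\cdot\poly(L)$, where $L$ is the largest
possible input length.
\end{corollary}

Uniform utilities correspond to $\psi=1$. If an adversary picks the leading $t$
bits of every utility and the remaining bits are random, then $\psi=2^t$ works.
So only the number of adversarial bits is raised to the power $h(n+m)$.

\subsection{Proving the Result}

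Let $N=nm$ and $M=nm+m+n$, and fix an integer $\Lambda\ge\Lambda(I)$. We
describe domination by $n$ polytopes with a common matrix, show that they are
anchored, and apply Proposition~\ref{prop:anchored}.

\paragraph{Describing Domination.}
For an allocation~$z$ and an agent~$s$, let $P_s(z)\subseteq\R^N$ be the
polytope given by
\begin{align}
  -x_{a,i}&\le0 &&\text{for all $a\in\agents$, $i\in[m]$,}\label{eq:nonneg}\\
  \textstyle\sum_a x_{a,i}&\le\mu_i &&\text{for all $i\in[m]$,}\label{eq:supply}\\
  -u_a(x_a)&\le-u_a(z_a)-[a=s] &&\text{for all $a\in\agents$,}\label{eq:utility}
\end{align}
where $[a=s]$ is $1$ if $a=s$ and $0$ otherwise. Then $z$ is Pareto-efficient
if and only if no $P_s(z)$ contains an integer point. Let $A\in\Z^{M\times N}$
be the common matrix. Its column $(a,i)$ has at most three nonzero entries:
$-1$ in a nonnegativity row~\eqref{eq:nonneg}, $1$ in the supply
row~\eqref{eq:supply} of~$i$, and $-u_a(i)$ in the utility
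row~\eqref{eq:utility} of~$a$. The formulation in~\cite{BKKN23} uses a single
polytope with an additional row for the total utility. We omit that row because
the next lemma depends on this column structure.

\begin{lemma}\label{lem:cancel}
Let $J$ be a set of coordinates such that every trading cycle with all its
coordinates in~$J$ satisfies~\textup{(R3)}. Then
$\per|B|\le\Lambda^n|\det B|$ for every square submatrix $B$ of~$A$ whose
columns lie in~$J$.
\end{lemma}

\begin{proof}
We use induction on the size of~$B$, starting from the empty matrix. If a row
or column is zero, both sides vanish. If a row or column has exactly one
nonzero entry, we expand both sides along it and use the induction hypothesis.

Otherwise, every row and column has at least two nonzero entries. Then $B$
contains no nonnegativity row. So each column has exactly two nonzero entries,
one in a supply row and one in a utility row. Since $B$ is square, each row
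also has exactly two. View the columns as edges between agents and types. They
form a simple bipartite graph in which all degrees are two, that is, a disjoint
union of at most~$n$ trading cycles. After permuting rows and columns, $B$ is
block diagonal with one block for each cycle.

The determinant of the block of a cycle with $r$ agents has two nonzero terms.
The corresponding products of entries are $(-1)^r\pi$ and $(-1)^r\pi'$. The two
permutations differ by a cycle of length~$2r$, so they have opposite signs.
The block therefore contributes the factor $|\pi-\pi'|$ to $|\det B|$ and the
factor $|\pi|+|\pi'|$ to $\per|B|$. Now apply~(R3) to each block.
\end{proof}

\paragraph{The Polytopes Are Anchored.}
The three conditions of Definition~\ref{def:tie} correspond to the three cases
of the next proof.

\begin{lemma}\label{lem:isanchored}
Every $P_s(z)$ is $K$-anchored for $K=MN^2\Lambda^n$.
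\end{lemma}

\begin{proof}
Let $S$ be a slice with an integer point~$x$, and let $J$ be its set of free
coordinates.

\emph{Case 1: Some $(a,i)\in J$ has $\mu_i\le\Lambda$.} This coordinate lies in
$[0,\Lambda]$ throughout~$S$. So it is within $K$ at $x$ of its value at any
vertex.

\emph{Case 2: Some trading cycle with all coordinates in~$J$
satisfies~\textup{(R2)}.} Let $g$ be the harmless trade. Define $d\in\Z^N$ by
$d_{a_t,i_t}=g_t$ and $d_{a_t,i_{t+1}}=-g_{t+1}$, with zeros elsewhere.
Adding~$d$ changes no fixed coordinate, preserves the allocated amount of every
type, and lowers nobody's utility. Moreover, $d$ has a negative entry. Add $d$
to~$x$ as often as nonnegativity permits. The result is an integer point
$x'\in S$ with $x'_j<\Lambda$ for some $j\in J$. A vertex $v$ of~$S$ that
minimizes coordinate~$j$ satisfies $0\le v_j\le x'_j\le K$.

\emph{Case 3: Neither case applies.} Then every trading cycle with all
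coordinates in~$J$ satisfies~(R3). Regard $S$ as a polytope in $\R^J$. By
Lemma~\ref{lem:cancel}, its matrix satisfies the hypothesis of
Lemma~\ref{lem:wide} with $\kappa=\Lambda^n$. Let $j\in J$ be a coordinate in
which $S$ has the least width~$\omega$, and let $v$ be any vertex. If
$\omega\le K$, we are done. Otherwise we shrink $S$ towards~$v$, as
in~\cite[Lemma~2.2]{ES08}. The polytope
\[
  S'=v+(K/\omega)(S-v)\subseteq S
\]
is described by the same matrix as~$S$. Its widths are all at least~$K$, and
its width in coordinate~$j$ is exactly~$K$. By Lemma~\ref{lem:wide} it contains
an integer point~$x'$. Since $v\in S'$, we have $|x'_j-v_j|\le K$.
\end{proof}

\paragraph{Using Proposition~\ref{prop:anchored}.}
We first find a suitable~$\Lambda$. For $\Lambda=2,4,8,\dots$ we test whether
every trading cycle is $\Lambda$-resolved. There are at most $f(n+m)$ cycles.
Conditions (R1) and (R3) are checked directly. Condition~(R2) amounts to $2r$
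integer programs in $r\le n$ variables, one for each choice of a nonzero
coordinate of the trade and its sign. The conditions are monotone in~$\Lambda$,
so the search stops with $\Lambda(I)\le\Lambda<2\Lambda(I)$. By~(R1) it takes
at most $|I|+1$ rounds.

Let $Q\subseteq\R^N$ be the polytope given by $z\ge0$, by
$\sum_az_{a,i}\le\mu_i$ for all~$i$, and by $u_a(z_a)\ge u_a(z_{a'})$ for all
$a,a'$. Its integer points are the envy-free allocations. By
Lemma~\ref{lem:isanchored}, we may apply Proposition~\ref{prop:anchored} to $Q$
and the $n$ polytopes $P_s(z)$ with $K=MN^2\Lambda^n$. It returns an envy-free
Pareto-efficient allocation if one exists. All dimensions are bounded by a
function of $n+m$, and $\log K\le f(n+m)\log\Lambda(I)$. This proves
Theorem~\ref{thm:main}.\qed

\subsection{Bounding the Tie Number}

\begin{lemma}\label{lem:bounds}
Let $U\ge2$ be an integer. Condition~\textup{(a)} of Corollary~\ref{cor:fpt}
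implies $\Lambda(I)\le U^n$. Each of the conditions \textup{(b)}
and~\textup{(c)} implies $\Lambda(I)\le U$. In particular,
$\Lambda(I)\le u_{\max}^n$ for every instance.
\end{lemma}

\begin{proof}
Under~(b), every cycle satisfies~(R1), because it has at least two types.
Under~(c), every cycle satisfies~(R3). Under~(a), it suffices to consider a
cycle all of whose types have multiplicity above~$U$. Rotate it so that none of
$a_1,\dots,a_{r-1}$ is the exceptional agent, and set
\[
  g_t=\prod_{l=1}^{t-1}u_{a_l}(i_l)\prod_{l=t}^{r-1}u_{a_l}(i_{l+1})
  \qquad(t\in[r]).
\]
Then $0<|g_t|\le U^{r-1}$ and $u_{a_t}(i_t)g_t=u_{a_t}(i_{t+1})g_{t+1}$ for all
$t<r$. One of the trades $g$ and $-g$ does not hurt~$a_r$, and this trade is
harmless.
\end{proof}

Corollary~\ref{cor:fpt} follows from Theorem~\ref{thm:main},
Lemma~\ref{lem:bounds}, and~\eqref{eq:absorb}.

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
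Let $2\le\Lambda\le U$. Fix $r\ge2$ distinct agents $a_1,\dots,a_r$ and
distinct types $i_1,\dots,i_r$, and condition on all utilities except
$\xi=u_{a_1}(i_1)$. If these agents and types form a trading cycle, then
$\pi/\pi'=\xi/c$ for a number $c>0$ that does not depend on~$\xi$. If (R3)
fails, then $|\xi-c|<(\xi+c)/\Lambda$. This implies $c<3\xi$, and hence
$|\xi-c|<4U/\Lambda$. At most $8U/\Lambda+1\le9U/\Lambda$ integers~$\xi$
satisfy the last inequality. A union bound gives
\[
  \Pr[\Lambda(I)>\Lambda]\le9\gamma\psi/\Lambda,
\]
where $\gamma\ge1$ is a function of $n+m$ that bounds the number of such
choices of agents and types.

Let $X=(\log\Lambda(I))/n$. For every integer $t\ge1$ we have
$\Pr[X>t]\le9\gamma\psi2^{-t}$. If $2^t\le U$, this follows from the bound
above. If $2^t>U$, the probability is zero by Lemma~\ref{lem:bounds}. Thus $X$
exceeds $\lceil\log(9\gamma\psi)\rceil+j$ with probability at most $2^{-j}$,
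for every integer $j\ge0$. Summing over~$j$ shows that the expectation of
$(\log\Lambda(I))^{h(n+m)}$ is at most $f(n+m)(\log2\psi)^{h(n+m)}$.
\end{proof}

\section{Hardness for Unrestricted Utilities}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, \EEF{} is $\mathsf{W[1]}$-hard for the
parameter~$m$, even if there are three agents, all utilities are nonnegative,
one agent has only utilities $0$ and~$1$, and both $u_{\max}$ and $\Lambda(I)$
are at most $2^{|I|^\varepsilon}$.
\end{theorem}

For two agents with nonnegative utilities, the problem is fixed-parameter
tractable for~$m$ by a known observation (see~\cite[Section~3.3]{BT26}). Among
allocations of all items to two agents, domination preserves envy-freeness. So
it suffices to maximize the total utility over the envy-free allocations of all
items, which is a single integer program.

We prove Theorem~\ref{thm:hard} by a reduction from \textsc{Clique}. First we
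express the existence of a clique by linear constraints together with
conditions saying that certain boxes contain no nonzero lattice point. Then we
turn every violated condition into a Pareto improvement between two almost
identical agents. The auxiliary notation of this section is independent of
that in Sections~\ref{sec:prep} and~\ref{sec:main}.

\paragraph{Storing a List in a Lattice.}
The following is our version of the encoding of Nguyen and Pak~\cite{NP17}. It
uses the classical Hirzebruch--Jung recurrence. For integers $1\le T<M$, let
\[
  \Gamma=\{(q,r)\in\Z^2:M\text{ divides }Tq+r\}.
\]
Call a pair $(s,r)$ of nonnegative integers \emph{empty} if the box
$[0,s]\times[0,r]$ contains no nonzero point of~$\Gamma$. Call it a
\emph{corner} if it is empty and $(s+1,r)\in\Gamma$.

\begin{lemma}\label{lem:lattice}
Let $\rho$ be a prime and let $\lambda_1,\dots,\lambda_\ell\in[\rho-1]$, with
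$\ell\ge2$ and $\lambda_1=1$. In time polynomial in $\ell$ and~$\rho$ one can
compute $1\le T<M$ such that
\begin{itemize}
\item[(i)] every corner $(s,r)$ has $s+1\equiv\lambda_j\pmod\rho$ for
  some~$j$, and
\item[(ii)] for every $j$ there is a corner $(s,r)$ with $s,r<M$ and
  $s+1\equiv\lambda_j\pmod\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q_0=0$, $q_1=1$, and $q_{j+1}=\beta_jq_j-q_{j-1}$ for $j\in[\ell-1]$. Here
$\beta_j\in\{2,\dots,\rho+1\}$ is chosen so that
$q_{j+1}\equiv\lambda_{j+1}\pmod\rho$. This is possible because
$q_j\equiv\lambda_j$ is invertible modulo~$\rho$. Put $r_\ell=0$,
$r_{\ell-1}=1$, and $r_{j-1}=\beta_jr_j-r_{j+1}$ for $j=\ell-1,\dots,1$. Since
$\beta_j\ge2$, the $q_j$ strictly increase and the $r_j$ strictly decrease. All
of them have $O(\ell\log\rho)$ bits. By the recurrences,
$q_{j+1}r_j-q_jr_{j+1}$ does not depend on~$j$. Its values at $j=0$ and
$j=\ell-1$ show that $r_0=q_\ell$. Let $M$ be this number, and let $T=M-r_1$.

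Write $p_j=(q_j,r_j)$. The vectors $p_0=(0,M)$ and $p_1=(1,r_1)$ form a basis
of~$\Gamma$. Since $p_{j+1}=\beta_jp_j-p_{j-1}$, so does every consecutive
pair. The directions of $p_0,\dots,p_\ell$ turn from the vertical to the
horizontal axis, so the cones spanned by consecutive pairs cover the
nonnegative quadrant. Every nonzero point of~$\Gamma$ in that quadrant is
therefore a nonnegative integer combination of a consecutive pair. In
particular, it is coordinatewise at least some~$p_j$.

If $(s,r)$ is a corner, then $(s+1,r)\ge p_j$ for some~$j$. Emptiness excludes
$q_j\le s$. So $q_j=s+1$ and $j\ge1$, which proves~(i). For~(ii), take
$(s,r)=(q_j-1,r_j)$. If this pair were not empty, some $p_l$ would satisfy
$q_l<q_j$ and $r_l\le r_j$. This contradicts the monotonicity of the two
sequences.
\end{proof}

\paragraph{Describing Cliques.}
Let $G$ be a simple graph on the vertex set $[\nu]$ with at least one edge, and
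let $k\ge2$. Choose a prime $\rho$ with $\nu^2+\nu<\rho\le2(\nu^2+\nu)$. Apply
Lemma~\ref{lem:lattice} to the list that consists of $1$ and the numbers
$\nu v+v'$ for all ordered pairs $(v,v')$ of adjacent vertices. Let $D=M+\nu$.

We use integer variables with range $[0,D]$. There are variables
$v_1,\dots,v_k$, subject to $1\le v_\alpha\le\nu$. For every pair
$e=(\alpha,\alpha')$ with $1\le\alpha<\alpha'\le k$, there are variables
$s_e,r_e,c_e,d_e$, subject to
\begin{equation}\label{eq:clique}
  T(s_e+1)+r_e=Mc_e,\qquad s_e+1=\rho d_e+\nu v_\alpha+v_{\alpha'},\qquad
  (s_e,r_e)\text{ is empty.}
\end{equation}
The map $(v,v')\mapsto\nu v+v'$ is injective on $[\nu]^2$, and its values lie
strictly between $1$ and~$\rho$. By Lemma~\ref{lem:lattice}(i), the
conditions~\eqref{eq:clique} thus force $v_\alpha$ and $v_{\alpha'}$ to be
adjacent. Conversely, if they are adjacent, Lemma~\ref{lem:lattice}(ii) gives a
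solution of~\eqref{eq:clique} with $s_e,r_e,c_e,d_e\in[0,M]$. So all the
conditions can be met if and only if $G$ has a clique of size~$k$.

Rename the variables as $t_1,\dots,t_p$, where $p=O(k^2)$, and introduce
complements $t_{p+j}=D-t_j$. Split each equation into two inequalities, and use
the complements to eliminate negative coefficients. Every linear constraint
now reads $a\cdot t\le\beta$ with $a\in\Z^{2p}_{\ge0}$. We have $\beta\ge0$,
because each constraint on its own has a solution (use any edge of~$G$). Let
$\Sigma$ consist of these inequalities and the inequalities $t_j+t_{p+j}\le D$
for $j\in[p]$. Together with $\sum_jt_j\ge pD$, the latter force
$t_{p+j}=D-t_j$. Hence $G$ has a clique of size~$k$ if and only if
\begin{equation}\label{eq:star}
  \text{some $t\in\{0,\dots,D\}^{2p}$ with $\textstyle\sum_jt_j\ge pD$
  satisfies $\Sigma$ and makes every $(s_e,r_e)$ empty.}
\end{equation}

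\paragraph{Turning Conditions into Tests.}
We call the indices $0,1,\dots,2p$ \emph{resources}. Resource~$0$ is an
auxiliary one. A \emph{recipe} is a pair of a resource and an integer
coefficient. A \emph{test} is a list of recipes, exactly one of which is
\emph{marked}. Different list entries count as different recipes. We create
the following tests.
\begin{itemize}
\item For each inequality $a\cdot t\le\beta$ of~$\Sigma$: the recipes $(j,a_j)$
  for all $j$ with $a_j>0$, the recipe $(0,-1)$, and the marked recipe
  $(0,-\beta-1)$.
\item For each pair~$e$, where $s_e$ is $t_j$ and $r_e$ is $t_{j'}$: the
  recipes $(j,T)$ and $(j',1)$, and the marked recipe $(0,-M)$.
\end{itemize}
There are $O(k^2)$ tests, each with $O(1)$ recipes. Let $\Omega$ be the maximum
of $pD$ and all numbers $D\|a\|_1$ for the inequalities of~$\Sigma$. Let $\Pi$
be $\Omega$ times the total number of recipes, and let $S=pD+\Pi$.

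A \emph{stock} is an integer vector $(t_0,\dots,t_{2p})$ with sum~$S$ such that
$0\le t_0\le\Pi$ and $0\le t_j\le D$ for $j\ge1$. Every stock has
$t_0\ge\Pi-pD\ge\Omega$. A vector in $\{0,\dots,D\}^{2p}$ extends to a stock
exactly when its sum is at least $pD$. A stock \emph{fails} a test if one can
use each recipe of the test between $0$ and $\Omega$ times so that
\begin{itemize}
\item the marked recipe is used at least once,
\item the coefficients, counted with multiplicity, sum to zero, and
\item for each $j$, the recipes with resource~$j$ are used at most $t_j$ times
  in total.
\end{itemize}

\begin{lemma}\label{lem:tests}
The graph $G$ has a clique of size~$k$ if and only if some stock fails no test.
\end{lemma}

\begin{proof}
If a stock fails the test of $a\cdot t\le\beta$, then the negative coefficients
used sum to at most $-\beta-1$, and so $a\cdot t\ge\beta+1$. Conversely, let
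$a\cdot t\ge\beta+1$. Use each recipe $(j,a_j)$ exactly $t_j$ times, the
unmarked recipe $(0,-1)$ exactly $a\cdot t-\beta-1$ times, and the marked
recipe once. Resource~$0$ is used $a\cdot t-\beta\le\Omega\le t_0$ times, so
the stock fails the test.

A failure of the test of a pair~$e$ gives an integer point
$(q,r)\in[0,s_e]\times[0,r_e]$ for which $Tq+r$ is a positive multiple of~$M$.
So $(s_e,r_e)$ is not empty. Conversely, a nonzero point $(q,r)\in\Gamma$ in
this box has $1\le(Tq+r)/M\le D\le\Omega\le t_0$, and thus gives a failure. The
lemma now follows from~\eqref{eq:star}.
\end{proof}

\paragraph{The Allocation Instance.}
The agents are Alice, Bob, and Carol. Each resource becomes an item type, with
multiplicity $\Pi$ for resource~$0$ and $D$ for the others. Each recipe becomes
an item type of multiplicity~$\Omega$, called a \emph{product}. The product is
marked if the recipe is. Resources and products are the \emph{market} types.
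There are $2S$ market items, of which $\Pi$ are products.

Each market type has a \emph{signature}, which is an integer vector with one
coordinate for each resource and one for each test. Resource~$j$ has a $1$ in
coordinate~$j$. The product of a recipe with resource~$j$ has a $1$ in
coordinate~$j$ and the recipe's coefficient in the coordinate of its test. All
other entries are zero. Let $a_{\max}$ be the largest absolute value of an
entry. Let $w(i)\in\Z$ be the number whose digits in base $2Sa_{\max}+1$ are
the (possibly negative) entries of the signature of~$i$. The total signatures
of two bundles of market items differ by at most $2Sa_{\max}$ in each
coordinate. Hence they are equal if and only if the bundles have the same total
value of~$w$. Put
\[
  \theta=\Pi+1,\qquad
  \eta=\theta\Bigl(1+\sum_{i\text{ market}}\mu_i|w(i)|\Bigr),\qquad
  H=5\Pi\eta,\qquad \val(i)=H+\theta w(i).
\]
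We add three further types and define the utilities as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
type & multiplicity & Alice & Bob & Carol\\
\hline
resource $i$ & $\Pi$ or $D$ & $\val(i)$ & $\val(i)$ & $1$\\
unmarked product $i$ & $\Omega$ & $\val(i)$ & $\val(i)$ & $0$\\
marked product $i$ & $\Omega$ & $\val(i)+1$ & $\val(i)$ & $0$\\
badge & $1$ & $(2\Pi+1)\eta$ & $(2\Pi-1)\eta$ & $0$\\
coupon & $\Pi$ & $0$ & $2\eta$ & $1$\\
token & $S$ & $0$ & $0$ & $1$\\
\hline
\end{tabular}
\end{center}
Every $\val(i)$ is a multiple of~$\theta$ and exceeds $H-\eta>2\eta$. If $u$ is
the utility of Alice or of Bob, and $X$ and $X'$ are bundles of $|X|$ and
$|X'|$ market items, then
\begin{equation}\label{eq:noise}
  \bigl|u(X)-u(X')-H(|X|-|X'|)\bigr|<\eta.
\end{equation}

Every stock~$t$ defines a \emph{regular} allocation. Alice gets the badge and
$t_j$ copies of each resource~$j$. Bob gets all coupons, all products, and the
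remaining $S-\Pi$ resource items. Carol gets all tokens.

\begin{lemma}\label{lem:regular}
Every regular allocation is envy-free. Every envy-free Pareto-efficient
allocation is regular.
\end{lemma}

\begin{proof}
In a regular allocation, Alice and Bob hold $S$ market items each. Alice values
the badge above the set of all coupons by more than~$\eta$. Bob values the set
of all coupons above the badge by exactly~$\eta$. By~\eqref{eq:noise}, they do
not envy each other. Both value Carol's bundle at zero, and Carol values all
three bundles at~$S$.

Now consider an envy-free Pareto-efficient allocation. Every type has positive
value for somebody, so every item is held by an agent who values it positively.
Thus Carol holds all tokens, no product, and not the badge.

Alice and Bob hold equally many market items. Otherwise, the one with fewer
would envy the other by~\eqref{eq:noise}, because each of them values all
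non-market items together at no more than $(4\Pi-1)\eta<H-\eta$. Next, Alice
holds the badge, since otherwise she would envy Bob. If Bob lacked a coupon,
his coupons would be worth at most $(2\Pi-2)\eta$ to him, and he would envy
Alice by~\eqref{eq:noise}. So he holds all coupons.

Carol holds no resource item, because exchanging it for one of Bob's coupons
would help Bob and leave her indifferent. Hence Alice and Bob hold $S$ market
items each, and Carol's utility is~$S$. Carol does not envy Bob, so Bob holds
at most $S-\Pi$ resource items. He therefore holds all $\Pi$ products, and
Alice's market items form a stock.
\end{proof}

\begin{lemma}\label{lem:efficient}
The regular allocation of a stock~$t$ is dominated if and only if $t$ fails
some test.
\end{lemma}

\begin{proof}
Suppose that $t$ fails a test. For each use of a recipe with resource~$j$, let
Alice give Bob one copy of resource~$j$ in exchange for one copy of the
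recipe's product. Enough copies are available. The exchange preserves the
number and the total signature of the market items of both agents. Bob's
utility is therefore unchanged. Alice's utility rises, since she receives a
marked product.

Conversely, let an allocation $x$ dominate the regular one. Consider the sum
of the utilities of Alice and Bob. Alice's extra units for marked products add
at most $\Pi<\eta$ to it. Apart from these, no item contributes more to the sum
in~$x$ than in the regular allocation. An item contributes at least $2\eta$
less if it is a market item held by neither of them, the badge not held by
Alice, or a coupon not held by Bob. Since the sum does not fall, none of these
cases occurs. So Carol holds only tokens and does not gain. Then the sum must
rise, which means that Alice holds $y\ge1$ marked products.

Let $\Delta$ be the change in the total $\val$ of Alice's market items. Bob's
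utility changes by $-\Delta\ge0$, and Alice's changes by $\Delta+y\ge0$. Since
$\theta$ divides~$\Delta$ and $y\le\Pi<\theta$, we get $\Delta=0$. The terms
$\theta w(i)$ contribute less than $\eta<H$ to~$\Delta$ in absolute value. So
both the number of Alice's market items and their total value of~$w$ are
unchanged. Hence their total signature is unchanged.

The resource coordinates of the signature show that, for each~$j$, Alice holds
at most $t_j$ products whose recipes have resource~$j$. The test coordinates
show that the coefficients of her products sum to zero within each test. Take a
test from which she holds a marked product. Her products from this test witness
that $t$ fails it.
\end{proof}

\paragraph{Completing the Reduction.}
By Lemmas~\ref{lem:tests}--\ref{lem:efficient}, the instance has an envy-free
Pareto-efficient allocation if and only if $G$ has a clique of size~$k$. It has
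$O(k^2)$ types. The numbers $M$, $D$, $S$, and $a_{\max}$ have length polynomial
in $\nu+k$, and the signatures have $O(k^2)$ coordinates. So the instance can
be built in polynomial time.

Finally, let $b=3\lceil\log u_{\max}\rceil$, and add one type that is worthless
to all agents and has multiplicity $2^{b^{\lceil1/\varepsilon\rceil}}$. This
changes neither the answer nor the polynomial running time of the reduction,
and it ensures $b\le|I|^\varepsilon$. By Lemma~\ref{lem:bounds}, both
$u_{\max}$ and $\Lambda(I)$ are at most $u_{\max}^3\le2^{|I|^\varepsilon}$.
This proves Theorem~\ref{thm:hard}.\qed

\section{Generalizing the Approach}\label{sec:general}

The proof of Theorem~\ref{thm:main} uses envy-freeness only to define the
polytope~$Q$, whose coefficients may be arbitrarily large. Consider any
fairness notion for which one can compute, in $f(n+m)\poly(|I|)$ time, at most
$f(n+m)$ rational polytopes in $\R^{nm}$ whose integer points together are
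exactly the fair allocations. Running the algorithm once for each polytope
finds a fair Pareto-efficient allocation if one exists. So
Theorem~\ref{thm:main} and its two corollaries hold for every such notion.

Proportionality, equitability, and envy-freeness along a given graph need one
polytope each. For nonnegative utilities, envy-freeness up to one good and
envy-freeness up to any good need at most $2^{nm}$ polytopes. Indeed, once we
fix which coordinates of the allocation are positive, the value to be discounted
in each comparison is a known constant. We can also maximize a given integer
linear objective over the fair Pareto-efficient allocations, by adding a bound
on it to the polytopes and using binary search.

\section{Conclusion}\label{sec:conclusion}

For the parameter $n+m$, long utilities alone do not prevent fixed-parameter
tractability of \EEF. The obstacle is a nearly tied cycle of plentiful item
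types that has no small harmless trade. The problem is fixed-parameter
tractable when $\log\Lambda(I)\le|I|^{o(1)}$, and it is $\mathsf{W[1]}$-hard
when $\log\Lambda(I)$ may be as large as $|I|^\varepsilon$ for a fixed
$\varepsilon>0$.

Two questions remain. Our reduction keeps the number of agents constant, and we
do not know whether the problem with unrestricted utilities is fixed-parameter
tractable for~$n$ when the number of types is a constant $m\ge2$. Also, the
functions $f$ and $h$ in Theorem~\ref{thm:main} grow very fast, and we do not
claim to improve the corresponding functions in~\eqref{eq:old}. An algorithm
that works with the trading cycles directly, without
Proposition~\ref{prop:ES}, might give much smaller ones.

\end{document}
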